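# BLENDED PARAREAL PRECONDITIONERS WITH UNIFORM BOUNDS FOR PARABOLIC PROBLEMS WITH FULLY DISTRIBUTED CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe a block diagonal parareal preconditioner for the backward Euler discretization of a linear-quadratic parabolic control problem with tracking and terminal costs. It combines a bidiagonal factorization of a Schur complement with a parareal cycle whose jumps are spread over the following sub-interval. Suppose that the elliptic operator is self-adjoint and time independent, and that the discrete control acts uniformly on the whole state space. Then a single cycle yields a condition number bounded independently of the mesh size, the fine and coarse time steps, the horizon, the regularization parameter and the terminal weight. This removes the parameter dependence from the estimate of Mathew, Sarkis and Schaerer. The cycle may have any number of levels, so that linearly many spatial solves in logarithmically many parallel rounds suffice. A uniform bound also holds for operators that are Hölder continuous in time with exponent above $1/2$, provided the time grids are coarsened by two and the coarsest grid resolves the variation of the operator.

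**Key words.** Parabolic control, parareal, multilevel methods, saddle point systems, robust preconditioners

**AMS subject classifications.** 49M41, 65F08, 65M55, 65Y05

## 1. Introduction

Let $\Omega$ be a bounded polyhedral domain and $(t_o,t_f)$ an interval of length $T$. Let $\mathcal A(t):H_0^1(\Omega)\to H^{-1}(\Omega)$ be symmetric and coercive, and let $\mathcal B$ be a bounded operator on $L^2(\Omega)$, scaled so that $\|\mathcal B\|\le1$. Given $r>0$, $s\ge0$ and a target $\tilde y$, we minimize

$$\frac12\int_{t_o}^{t_f}\|y-\tilde y\|_{L^2(\Omega)}^2\,dt+\frac r2\int_{t_o}^{t_f}\|u\|_{L^2(\Omega)}^2\,dt+\frac s2\|y(t_f)-\tilde y(t_f)\|_{L^2(\Omega)}^2 \tag{1.1}$$

subject to $y_t+\mathcal A(t)y=\mathcal Bu$ and $y(t_o)=y_o$.

Mathew, Sarkis and Schaerer [15] precondition an all-at-once discretization of this problem by $n$ iterations of the parareal algorithm [13, 8]. For time independent $\mathcal A$ and backward Euler steps of size $\tau$, their main result [15, Theorem 4.4] bounds the condition number by

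$$O\left(\Big(1+\frac{1+s/\tau}{r}\Big)^{1/2}\right)\frac{\max(\gamma_{\max},1)}{\min(\gamma_{\min},1)}. \tag{1.2}$$

The numbers $\gamma_{\min}$ and $\gamma_{\max}$ measure the accuracy of parareal. For fixed $n$, the best possible $\gamma_{\max}$ is unbounded as $\tau\to0$; see Remark 2.

In this paper we use a different two by two reduction $\mathbf H$ of the same discrete problem, and we add one local sweep to parareal. With $n$ of the resulting cycles we construct a symmetric positive definite preconditioner $\tilde{\mathbf P}$ such that

$$\operatorname{cond}(\tilde{\mathbf P}^{-1}\mathbf H)\le\frac{15\kappa}{\beta}\left(\frac{1+\delta^n}{1-\delta^n}\right)^2. \tag{1.3}$$

This is Theorem 4.4, and the constants are as follows.

| Operator | Time grids | $\delta$ | $\kappa$ | Bound for $n=1$ |
|---|---|---|---|---|
| time independent | two levels, any coarse step | $3-2\sqrt2$ | $1$ | $30/\beta$ |
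| time independent | any levels and coarsening factors | $1/3$ | $1$ | $60/\beta$ |
| Hölder in time, as in (2.1) | coarsening by two, subject to (4.5) | $1/2$ | $\kappa(\alpha,\Lambda)$ | $135\kappa/\beta$ |

The number $\beta\in(0,1]$, defined in (2.4), measures how fully the control acts. It equals $1$ if $\mathcal B=I$ and controls and states share a finite element space. Under the hypotheses of [15, Theorem 4.4] it is bounded below independently of all parameters. Time grids are uniform and spatial systems are solved exactly, as in [15].

Several later results are related to (1.3). Parareal serves as an inexact solver inside a Krylov method in [2], and other time decompositions are analyzed in [6, 14]. The matching preconditioners of [17] are robust in $r$, but use sequential sweeps. Diagonalization in time [18] gives parallel preconditioners with parameter independent convergence for $s=0$ and time independent operators [12, 11, 5]. These need only a bounded number of rounds of spatial solves, but rely on Toeplitz structure, Fourier transforms and complex shifts. Tracking and terminal costs are treated separately in [1]. They are combined in [9], for a continuous iteration whose steps are coupled forward-backward heat problems. We know of no earlier time parallel preconditioner with a bound uniform in both $r$ and $s$. Ours uses only real backward Euler steps and also admits time dependent operators.

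In § 2 we describe the saddle point system and an ideal preconditioner, using a stability condition of the type in [19]. In § 3 we approximately factor its Schur complement, extending the matching idea of [17] to the cost (1.1). In § 4 we replace the factor by a parareal cycle and prove (1.3). Recursive use of parareal is the basis of multigrid reduction in time [4], and overlap in time appears in [7]. We join overlapping local solutions by a partition of unity, as in Schwarz methods. This avoids the square root of the coarsening factor that enters fine grid estimates such as those in [10].

## 2. The discretization and the saddle point system

Let $Y_h\subset H_0^1(\Omega)$ and $U_h\subset L^2(\Omega)$ be finite element spaces with mass matrices $M_h$ and $R_h$. Let $A(t)$ and $B_h$ be the Galerkin matrices of $\mathcal A(t)$ and $\mathcal B$. Generalized eigenvalues do not depend on the basis, so in the analysis we take an $L^2$-orthonormal basis of $Y_h$, that is, $M_h=I$.

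We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|v\|_X^2=v^TXv$. Matrix inequalities are meant in the sense of quadratic forms. By $\operatorname{cond}$ we mean the ratio of the largest to the smallest modulus of an eigenvalue. We assume throughout that, for some $\Lambda\ge0$ and $\alpha\in(1/2,1]$,

$$A(t)\le\big(1+\Lambda(|t-t'|/T)^\alpha\big)A(t')\qquad\text{for all }t,t'\in[t_o,t_f]. \tag{2.1}$$

The case analyzed in [15] is $\Lambda=0$. For a uniformly elliptic symmetric diffusion coefficient in $C^\alpha([t_o,t_f];L^\infty(\Omega))$, condition (2.1) holds with $\Lambda$ independent of $Y_h$.

Let $\tau=T/\hat l$, $t_l=t_o+l\tau$, $X_l=\tau A(t_l)$ and $\mathbf X=\operatorname{blockdiag}(X_1,\dots,X_{\hat l})$. For block vectors $\mathbf y=(y_1,\dots,y_{\hat l})$, with the convention $y_0=0$, define

$$(\mathbf E_0\mathbf y)_l=y_l-y_{l-1},\qquad \mathbf E=\mathbf E_0+\mathbf X .$$

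As in [15], states are piecewise linear and controls are piecewise constant in time. The temporal mass matrix $D_\tau$ is tridiagonal, with off-diagonal entries $\tau/6$ and diagonal $(2\tau/3,\dots,2\tau/3,\tau/3)$. Put

$$\mathbf K=\big(D_\tau+\operatorname{diag}(0,\dots,0,s)\big)\otimes I,\qquad \mathbf G=r\tau\,I\otimes R_h,\qquad \mathbf N=-\tau\,I\otimes B_h .$$

The optimality system [15, (2.8)] has the form

$$\begin{bmatrix}\mathbf K&0&\mathbf E^T\\0&\mathbf G&\mathbf N^T\\\mathbf E&\mathbf N&0\end{bmatrix}\begin{bmatrix}\mathbf y\\\mathbf u\\\mathbf p\end{bmatrix}=\begin{bmatrix}\mathbf b_1\\0\\\mathbf b_2\end{bmatrix}. \tag{2.2}$$

Eliminating $\mathbf u=-\mathbf G^{-1}\mathbf N^T\mathbf p$, which involves no coupling in time, gives

$$\mathbf H\begin{bmatrix}\mathbf y\\\mathbf p\end{bmatrix}:=\begin{bmatrix}\mathbf K&\mathbf E^T\\\mathbf E&-\mathbf C\end{bmatrix}\begin{bmatrix}\mathbf y\\\mathbf p\end{bmatrix}=\begin{bmatrix}\mathbf b_1\\\mathbf b_2\end{bmatrix},\qquad \mathbf C=\frac\tau r\,I\otimes B_hR_h^{-1}B_h^T. \tag{2.3}$$

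Since $\|\mathcal B\|\le1$, we have $0\le\mathbf C\le(\tau/r)\mathbf I$. We define $\beta$ as the largest number in $(0,1]$ for which

$$\mathbf C+\mathbf E\mathbf K^{-1}\mathbf E^T\ge\beta\,\frac\tau r\,\mathbf I. \tag{2.4}$$

**LEMMA 2.1.** *(a) If $B_hR_h^{-1}B_h^T\ge\beta_0M_h$, then $\beta\ge\beta_0$.*

*(b) Let $\Lambda=0$ and $\mathcal B=I$. Suppose that the $L^2$-projection $\Pi$ onto $U_h$ satisfies $\|p-\Pi p\|_{L^2(\Omega)}^2\le\epsilon_h\,p^TAp$ on $Y_h$, where $\epsilon_h>0$. Then*

$$\beta\ge\frac12\min\Big\{1,\frac{2r}{4\epsilon_h^2+s\epsilon_h}\Big\}.$$

*Proof.* Part (a) follows from (2.3) and (2.4). For (b), let $\vartheta$ denote the minimum above. We have $B_hR_h^{-1}B_h^T\ge I-\epsilon_hA$, and hence $\mathbf C\ge\vartheta\mathbf C\ge\vartheta(\tau/r)\,I\otimes(I-\epsilon_hA)$.

On an eigenspace of $A$ with eigenvalue $\lambda$, the vector $\mathbf y=\mathbf E^{-1}\mathbf f$ is the convolution of $\mathbf f$ with $(1+\tau\lambda)^{-i}$, $i\ge1$. Thus $\|\mathbf y\|\le\|\mathbf f\|/(\tau\lambda)$ and $\|y_{\hat l}\|^2\le\|\mathbf f\|^2/(2\tau\lambda)$. Since $D_\tau\le\tau I$, on this eigenspace $\mathbf E\mathbf K^{-1}\mathbf E^T\ge\tau\lambda/(\lambda^{-1}+s/2)$. It remains to check that

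$$\vartheta(1-\epsilon_h\lambda)+\frac{r\lambda}{\lambda^{-1}+s/2}\ge\frac\vartheta2 .$$

If $2\epsilon_h\lambda\le1$, the first term suffices. Otherwise the second term is at least $r\lambda/(2\epsilon_h+s/2)\ge\vartheta\epsilon_h\lambda$. □

*Remark 1.* Theorem 4.4 of [15] assumes the bounds [15, (2.23)–(2.25)]. With their constants, these give (a) with $\beta_0=c_5/(3c_2c_4)$. Controls that are piecewise constant in space need not satisfy (a) uniformly in $h$. For them (b) applies with $\epsilon_h=O(h^2)$, so $1/\beta=O(1+(h^4+sh^2)/r)$. For a control confined to a subdomain, $\beta$ may degenerate, and we claim no uniformity in $r$ or $s$.

Our ideal preconditioner is

$$\mathbf P=\operatorname{blockdiag}\Big(\mathbf S,\frac\tau r\mathbf I\Big),\qquad \mathbf S=\mathbf K+\frac r\tau\mathbf E^T\mathbf E .$$

**THEOREM 2.2.** *Every eigenvalue $\eta$ of $\mathbf P^{-1}\mathbf H$ satisfies $\beta/3\le|\eta|\le\varphi:=(1+\sqrt5)/2$.*

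*Proof.* Rescaling $\mathbf p$, we may assume that $\mathbf S=\mathbf K+\mathbf E^T\mathbf E$, $0\le\mathbf C\le\mathbf I$ and $\mathbf C+\mathbf E\mathbf K^{-1}\mathbf E^T\ge\beta\mathbf I$. In particular $\mathbf H$ is nonsingular. The eigenvalue equations are

$$\mathbf K\mathbf y+\mathbf E^T\mathbf p=\eta\,\mathbf S\mathbf y,\qquad \mathbf E\mathbf y-\mathbf C\mathbf p=\eta\,\mathbf p .$$

*Upper bound.* The quadratic form of $\mathbf H$ is $\|\mathbf y\|_{\mathbf K}^2+2\mathbf p^T\mathbf E\mathbf y-\|\mathbf p\|_{\mathbf C}^2$. It is at most $\|\mathbf y\|_{\mathbf S}^2+\|\mathbf p\|^2$. Since $1+1/\varphi=\varphi$, it is at least $-\varphi(\|\mathbf E\mathbf y\|^2+\|\mathbf p\|^2)$.

*Lower bound.* If $\eta>0$, then $\mathbf p=(\mathbf C+\eta\mathbf I)^{-1}\mathbf E\mathbf y$ and $\mathbf y\ne0$. The first equation gives $\eta\|\mathbf y\|_{\mathbf S}^2\ge\|\mathbf y\|_{\mathbf S}^2/(1+\eta)$, so $\eta\ge1/\varphi$.

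If $\eta=-\nu<0$, then $\mathbf p\ne0$. Testing the equations with $\mathbf y$ and $\mathbf p$ gives

$$\nu\|\mathbf p\|^2=\|\mathbf p\|_{\mathbf C}^2+\nu\|\mathbf E\mathbf y\|^2+(1+\nu)\|\mathbf y\|_{\mathbf K}^2 .$$

In particular $\|\mathbf E\mathbf y\|\le\|\mathbf p\|$. The vector $\mathbf q=\mathbf p+\nu\mathbf E\mathbf y$ therefore satisfies $\|\mathbf q\|\ge(1-\nu)\|\mathbf p\|$, and also $\mathbf E^T\mathbf q=-(1+\nu)\mathbf K\mathbf y$. By (2.4),

$$\beta\|\mathbf q\|^2\le(1+\nu)\big(\|\mathbf p\|_{\mathbf C}^2+\nu\|\mathbf E\mathbf y\|^2\big)+(1+\nu)^2\|\mathbf y\|_{\mathbf K}^2=\nu(1+\nu)\|\mathbf p\|^2 .$$

If $\nu<\beta/3$, this yields $\beta\le\nu(1+\nu)/(1-\nu)^2\le3\nu<\beta$, a contradiction. □

## 3. The reduced system for y

When $\mathbf C=(\tau/r)\mathbf I$, eliminating $\mathbf p$ from (2.3) leaves a system for $\mathbf y$ with matrix $\mathbf S$. In general, $\mathbf S$ is the only block of $\mathbf P$ that couples different times. We now approximate it by a product of two evolution matrices.

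Call symmetric positive definite matrices $X$ and $X'$ *$\omega$-close* if $X\le(1+\omega)X'$ and $X'\le(1+\omega)X$. Simultaneous diagonalization then gives

$$|v^T(X-X')w|\le\omega\,\|v\|_X\min\{\|w\|_X,\|w\|_{X'}\}. \tag{3.1}$$

Closeness is preserved by inversion and by adding $I$. Hence it is also preserved by the map $X\mapsto(X^{-1}+I)^{-1}=I-(I+X)^{-1}$.

The matrices $(I+X_l)^{-1}$ are contractions, so $\|\mathbf y\|\le\hat l\,\|\mathbf E\mathbf y\|$. Since $\mathbf y^T\mathbf E_0\mathbf y\ge0$, it follows that

$$\|\mathbf y\|_{\mathbf X}^2\le\mathbf y^T\mathbf E\mathbf y\le\hat l\,\|\mathbf E\mathbf y\|^2. \tag{3.2}$$

The next lemma is a discrete counterpart, for symmetric forms, of the maximal regularity theorem in [16]. That theorem fails for $\alpha=1/2$; see [3].

**LEMMA 3.1.** *There is $\kappa=\kappa(\alpha,\Lambda)\ge1$, with $\kappa=1$ for $\Lambda=0$, such that for all $\mathbf y$*

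$$\|\mathbf E_0\mathbf y\|^2+\|\mathbf X\mathbf y\|^2\le\kappa\|\mathbf E\mathbf y\|^2 .$$

*Proof.* Let $\mathbf f=\mathbf E\mathbf y$ have norm one, and denote the left side by $\mathcal N^2$. Put $y_l=f_l=0$ for $l\le0$ and $X_l=X_{\hat l}$ for $l>\hat l$. For integers $d\ge1$ define

$$\sigma_d=\frac1d\sum_{l=1}^{\hat l}y_l^T(X_{l+d}-X_l)y_l,\qquad \omega_d=\Lambda\min\{d/\hat l,1\}^\alpha .$$

Summing $2(y_l-y_{l-1})^TX_ly_l\ge\|y_l\|_{X_l}^2-\|y_{l-1}\|_{X_l}^2$ gives $\mathcal N^2\le1+\sigma_1$. This settles the case $\Lambda=0$.

In general, fix $d$ and let $z_l=y_l-y_{l-d}$. Then $\|\mathbf z\|\le d\,\mathcal N$ and

$$(\mathbf E\mathbf z)_l=f_l-f_{l-d}-(X_l-X_{l-d})y_{l-d},$$

where the last term is absent for $l\le d$. By (3.1) and (3.2), $\|\mathbf z\|_{\mathbf X}^2\le2d\,\mathcal N+\omega_d\hat l^{1/2}\|\mathbf z\|_{\mathbf X}$. Hence

$$\|\mathbf z\|_{\mathbf X}\le(2d\,\mathcal N)^{1/2}+\omega_d\hat l^{1/2}.$$

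Since $X_{l+d}-X_l=0$ for $l\ge\hat l$, a shift of the summation index gives

$$\sigma_d-\sigma_{2d}=\frac1{2d}\sum_{l=1}^{\hat l}z_l^T(X_{l+d}-X_l)(y_l+y_{l-d}).$$

Any two of the matrices $X_l$ are $\Lambda$-close. With $\zeta_d=\omega_d(\hat l/d)^{1/2}$, we obtain from (3.1) and (3.2)

$$|\sigma_d-\sigma_{2d}|\le\sqrt{1+\Lambda}\;\frac{\omega_d}{d}\|\mathbf z\|_{\mathbf X}\|\mathbf y\|_{\mathbf X}\le\sqrt{1+\Lambda}\,\big(\zeta_d\sqrt{2\mathcal N}+\zeta_d^2\big).$$

Here $\zeta_d=\Lambda(d/\hat l)^{\alpha-1/2}$ for $d\le\hat l$, and $\zeta_d=\Lambda(\hat l/d)^{1/2}$ otherwise. The sum of $\zeta_d$ over $d=1,2,4,\dots$ is therefore bounded in terms of $\alpha$ and $\Lambda$. As $\sigma_d\to0$, telescoping yields $\mathcal N^2\le1+C(\alpha,\Lambda)(\mathcal N^{1/2}+1)$, which bounds $\mathcal N$. □

We first factor $\mathbf S$ exactly in the absence of diffusion. Define

$$a^2=1+\frac{\tau^2}{3r},\qquad c=1-\frac{\tau^2}{6r}=\frac{3-a^2}2,\qquad a_{\hat l}^2=a^2+\frac{s\tau}r,\qquad a_l^2=2a^2-\frac{c^2}{a_{l+1}^2}\quad(l<\hat l),$$

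taking positive square roots. Since $|c|\le a^2$, backward induction shows that

$$a_l\ge a\quad\text{for all }l,\qquad a_l\le\sqrt2\,a\quad\text{for }l<\hat l. \tag{3.3}$$

Let $(\mathbf L_0\mathbf y)_l=a_ly_l-(c/a_l)y_{l-1}$. Comparing entries gives

$$\mathbf L_0^T\mathbf L_0=\mathbf E_0^T\mathbf E_0+\frac\tau r\mathbf K. \tag{3.4}$$

We restore the diffusion with the weights $\mu_l=a_l/a$ for $l<\hat l$ and $\mu_{\hat l}=1$:

$$(\mathbf L\mathbf y)_l=(a_lI+\mu_lX_l)y_l-\frac c{a_l}y_{l-1}. \tag{3.5}$$

With these weights, each row but the last is a backward Euler step of the same size $\tau/a$, up to scalar factors.

**THEOREM 3.2.** *If $X_{l+1}\le2X_l$ for $l<\hat l$, then for all $r>0$ and $s\ge0$*

$$\mathbf S\le\frac r\tau\mathbf L^T\mathbf L\le3\kappa\,\mathbf S .$$

*Proof. Upper bound.* By (3.3), (3.4) and Lemma 3.1,

$$\|\mathbf L\mathbf y\|^2\le\big(\|\mathbf L_0\mathbf y\|+\sqrt2\|\mathbf X\mathbf y\|\big)^2\le3\big(\|\mathbf L_0\mathbf y\|^2+\|\mathbf X\mathbf y\|^2\big)\le3\kappa\frac\tau r\|\mathbf y\|_{\mathbf S}^2 .$$

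*Lower bound.* Put $w_l=1-\mu_lc/a_l$, which is nonnegative since $c\le1\le a$, and put $w_{\hat l+1}=0$. Expanding the squares and using (3.4) and $\mu_l\ge1$, we get

$$\begin{aligned}\|\mathbf L\mathbf y\|^2-\frac\tau r\|\mathbf y\|_{\mathbf S}^2&\ge\sum_l\Big(2(a_l\mu_l-1)\|y_l\|_{X_l}^2+2w_l\,y_{l-1}^TX_ly_l\Big)\\&\ge\sum_l\big(2a_l\mu_l-2-w_l-2w_{l+1}\big)\|y_l\|_{X_l}^2 .\end{aligned}$$

The second step uses $2|y_{l-1}^TX_ly_l|\le\|y_l\|_{X_l}^2+2\|y_{l-1}\|_{X_{l-1}}^2$. We show that each coefficient in the last sum is nonnegative.

For $l=\hat l$, the coefficient is $2a_{\hat l}+c/a_{\hat l}-3$. Since $c\ge(3-a_{\hat l}^2)/2$, it is at least $\frac32(a_{\hat l}+a_{\hat l}^{-1})-3\ge0$.

For $l<\hat l$, let $\chi=c/a_{l+1}$. Then $a_l\mu_l=2a-\chi^2/a$ and $w_l=1-c/a$, while $w_{l+1}$ equals $1-c/a$ or $1-\chi$. If $c\ge0$, then $0\le\chi\le c/a\le1$ and $w_{l+1}\le1-\chi$. The coefficient is at least

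$$4a+\frac ca-5+2\chi\Big(1-\frac\chi a\Big)\ge\frac{(7a-3)(a-1)}{2a}\ge0 .$$

If $c<0$, let $\nu=-c/a$. Then $|\chi|\le\nu\le a/2$ and $w_l,w_{l+1}\le1+\nu$. The coefficient is at least $4a-4\nu-5=2a+6/a-5>0$. □

## 4. Parareal approximation $\mathbf L_n^{-1}\mathbf L_n^{-T}$

To use Theorem 3.2 in parallel, we need an approximate inverse of $\mathbf L$ whose residual is small on the *whole* fine grid, for every right side. We first construct one for a plain backward Euler system.

Write $\hat l=m_1m_2\cdots m_{\hat j}\,\hat k$, with $\hat j\ge1$ and integers $m_j\ge2$. Successive coarsening by $m_1,\dots,m_{\hat j}$ gives nested uniform grids, the coarsest of which has $\hat k$ steps. The two-level setting of [15] is $\hat j=1$.

Consider one of these grids, with $\ell$ steps and coarsening factor $m$. Let $V_l=\varsigma A(t_o+lT/\ell)$ for some $\varsigma>0$, and put

$$\Phi_l=(I+V_l)^{-1},\qquad \Phi_{l,i}=\Phi_l\Phi_{l-1}\cdots\Phi_{i+1},\qquad \Phi_{l,l}=I .$$

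The fine and coarse propagators are $F_k=\Phi_{km,(k-1)m}$ and $G_k=(I+mV_{km})^{-1}$, for $1\le k\le\ell/m$.

**The blended cycle.** Given $\mathbf g$, an approximate solution $\mathbf z$ of $z_l=\Phi_lz_{l-1}+g_l$, $z_0=0$, is computed as follows. On the coarsest grid, solve exactly. On any other grid:

1. On all sub-intervals in parallel, march from zero to obtain $\bar g_k=\sum_{i=(k-1)m+1}^{km}\Phi_{km,i}\,g_i$.
2. Apply the cycle once on the next grid to the problem $\bar z_k=G_k\bar z_{k-1}+\bar g_k$, $\bar z_0=0$. Call the result $\bar{\mathbf z}$.
3. On all sub-intervals in parallel, march from $\bar z_{k-1}$ with source $\mathbf g$ to obtain $\hat z_l$ for $(k-1)m<l\le km$. Form the jumps $\xi_k=\bar z_k-\hat z_{km}$, and set $\xi_0=0$.
4. For $0\le k<\ell/m$ in parallel, set

$$z_{km+i}=\hat z_{km+i}-\Big(1-\frac im\Big)\Phi_{km+i,km}\,\xi_k,\qquad1\le i\le m .$$

Steps 1–3 are a parareal iteration with zero initial guess. Step 4 passes linearly from the trajectory through $\hat z_{km}$ to the trajectory through $\bar z_k$. By induction on the grids, $z_l$ depends only on $g_1,\dots,g_l$.

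Define the *defects* $\mathbf e$ and $\bar{\mathbf e}$ by

$$z_l=\Phi_l(z_{l-1}+e_l)+g_l,\qquad \bar z_k=G_k(\bar z_{k-1}+\bar e_k)+\bar g_k. \tag{4.1}$$

We have $z_{km}=\hat z_{km}=\bar z_k-\xi_k$ and $\hat z_{km}=F_k\bar z_{k-1}+\bar g_k$. Substitution gives

$$e_{km+i}=\frac1m\Phi_{km+i-1,km}\,\xi_k\quad(1\le i\le m),\qquad \xi_k=G_k\bar e_k+(G_k-F_k)\bar z_{k-1}. \tag{4.2}$$

**THEOREM 4.1.** *Let $\Lambda=0$. For any number of levels and any coarsening factors, $\|\mathbf e\|\le\frac13\|\mathbf g\|$. With two levels, $\|\mathbf e\|\le(3-2\sqrt2)\|\mathbf g\|$.*

*Proof.* Diagonalizing $A$, as in [8, 15], we may assume that $V_l=x>0$ is a scalar. Then $\Phi=(1+x)^{-1}$, $F=\Phi^m$ and $G=(1+mx)^{-1}$. Bernoulli's inequality gives $\Phi^i\le(1+ix)^{-1}$, and in particular $F\le G$. Suppose that $\|\bar{\mathbf e}\|\le\bar\delta\|\bar{\mathbf g}\|$.

*Part 1 (transfer between the grids).* Let $\sigma=\sum_{i=0}^{m-1}\Phi^{2i}$. The Cauchy–Schwarz inequality and (4.2) give $\|\bar{\mathbf g}\|\le\sqrt\sigma\|\mathbf g\|$ and $\|\mathbf e\|\le\sqrt\sigma\|\boldsymbol\xi\|/m$. Moreover,

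$$\Phi\sigma\le\sum_{i=0}^{m-1}\frac1{(1+ix)(1+(i+1)x)}=\frac m{1+mx}. \tag{4.3}$$

*Part 2 (the jumps).* By (4.1), $\|\bar{\mathbf z}\|\le(\|\bar{\mathbf g}\|+G\|\bar{\mathbf e}\|)/(1-G)$. Hence (4.2) yields

$$\|\boldsymbol\xi\|\le\frac{G-F+\bar\delta(1-F)G}{1-G}\|\bar{\mathbf g}\|=\frac{1-F(1+mx)+\bar\delta(1-F)}{mx}\|\bar{\mathbf g}\| .$$

*Part 3 (induction).* We have the telescoping sums

$$1-F(1+mx)=\sum_{i=0}^{m-1}\Phi^{i+1}ix^2,\qquad 1-F=\sum_{i=0}^{m-1}\Phi^{i+1}x,\qquad m(1+mx)=\sum_{i=0}^{m-1}\big(1+(2i+1)x\big).$$

Combining them with Parts 1 and 2, we obtain

$$\|\mathbf e\|\le\frac{\sum_{i<m}\Phi^i(ix+\bar\delta)}{\sum_{i<m}(1+(2i+1)x)}\|\mathbf g\|\le\sup_{t\ge0}\frac{t+\bar\delta}{1+3t+2t^2}\,\|\mathbf g\|. \tag{4.4}$$

The last step compares the sums term by term, with $t=ix$. The supremum equals $3-2\sqrt2$ for $\bar\delta=0$, and it is at most $1/3$ for $\bar\delta\le1/3$. The defect vanishes on the coarsest grid, so both claims follow. □

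*Remark 2.* The dependence of $\gamma_{\max}$ on $\tau$ in (1.2) is a property of classical parareal. For $s=0$, this constant bounds the squared $L^2$ norm of the $n$th iterate relative to that of the exact solution. Take a scalar two-level problem with $mx=1$ and $\hat k\ge n+2$. Let its exact solution be $1$ at the first coarse point and $0$ elsewhere. Start from zero. The errors at the coarse points satisfy $\varepsilon_k^{i+1}=G\varepsilon_{k-1}^{i+1}+(F-G)\varepsilon_{k-1}^i$, so $|\varepsilon_{n+1}^n|=(G-F)^n\ge18^{-n}$. The iterate then has modulus at least $18^{-n}/3$ at the next $m$ fine points. Thus, for fixed $n\ge1$, $\gamma_{\max}$ grows at least linearly in $m$.

For time dependent operators there is no common eigenbasis, and we use an energy argument.

**THEOREM 4.2.** *Let all $m_j=2$, and suppose that*

$$18\Lambda\le(2^{\alpha-1/2}-1)\,\hat k^{\alpha-1/2}. \tag{4.5}$$

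*Then $\|\mathbf e\|\le\frac12\|\mathbf g\|$.*

*Proof.* Consider a grid with $\ell$ steps, and let $\omega=\Lambda\ell^{-\alpha}$. Suppose that $\|\bar{\mathbf e}\|\le\bar\delta\|\bar{\mathbf g}\|$ with $\sqrt{2/15}\le\bar\delta\le1/2$. We shall show that

$$\|\mathbf e\|\le\big(\bar\delta+2.3\,\omega\sqrt\ell\big)\|\mathbf g\|. \tag{4.6}$$

By (4.5), the increments $2.3\,\Lambda\ell^{1/2-\alpha}$ for $\ell=2\hat k,4\hat k,\dots$ have sum at most $2.3/18$. Since $\sqrt{2/15}+2.3/18<1/2$, the theorem follows by induction, starting from $\bar\delta=\sqrt{2/15}$.

Put $W_k=I-G_k$ and $\|\mathbf v\|_{\mathbf W}^2=\sum_k\|v_k\|_{W_k}^2$. The matrices $I-\Phi_{2k-1}$ and $I-\Phi_{2k}$ are $\omega$-close, and $W_k$ and $W_{k+1}$ are $2\omega$-close. Convexity of the square, in an eigenbasis of $G_k$, gives

$$\|G_kv+W_kw\|^2\le\|v\|^2-\|v\|_{W_k}^2+\|w\|_{W_k}^2. \tag{4.7}$$

*Part 1 (transfer between the grids).* Since $\bar g_k=g_{2k}+\Phi_{2k}g_{2k-1}$, we have $\bar g_k^T(I+\Phi_{2k}^2)^{-1}\bar g_k\le\|g_{2k}\|^2+\|g_{2k-1}\|^2$. For an eigenvalue $x$ of $V_{2k}$,

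$$\frac2{1+(1+x)^{-2}}=1+\frac{2x+x^2}{2+2x+x^2}\ge1+\frac x{1+2x}.$$

Together with (4.2), this shows that

$$\|\bar{\mathbf g}\|^2+\tfrac12\|\bar{\mathbf g}\|_{\mathbf W}^2\le2\|\mathbf g\|^2,\qquad \|\mathbf e\|^2\le\tfrac12\|\boldsymbol\xi\|^2. \tag{4.8}$$

*Part 2 (energy of the coarse solution).* Let $\phi_k=\bar g_k+G_k\bar e_k$, so that $\bar z_k-\phi_k=G_k\bar z_{k-1}$. By (4.7) with $w=0$,

$$\|\bar z_k\|^2-2\bar z_k^T\phi_k\le\|\bar z_{k-1}\|^2-\|\bar z_{k-1}\|_{W_k}^2 .$$

Sum over $k$, and use $\|\bar{\mathbf z}\|\le(\ell/2)\|\boldsymbol\phi\|$ and $\|\boldsymbol\phi\|\le\frac32\|\bar{\mathbf g}\|$. With (4.8) we obtain

$$\zeta:=\Big(\sum_k\|\bar z_{k-1}\|_{W_k}^2\Big)^{1/2}\le\sqrt\ell\,\|\boldsymbol\phi\|\le\tfrac32\sqrt{2\ell}\,\|\mathbf g\|. \tag{4.9}$$

Next let $v_k=W_k\bar z_{k-1}$, with $W_{\ell/2+1}:=W_{\ell/2}$. Then $v_1=0$ and

$$v_{k+1}=G_kv_k+W_k(\phi_k+\psi_k),\qquad \psi_k=W_k^{-1}(W_{k+1}-W_k)\bar z_k .$$

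By (3.1), $\|\psi_k\|_{W_k}\le2\omega\|\bar z_k\|_{W_{k+1}}$. As $\psi_{\ell/2}=0$, we get $\|\boldsymbol\psi\|_{\mathbf W}\le2\omega\zeta$. Applying (4.7) to the recursion and summing over $1\le k\le\ell/2$ yields

$$\|\mathbf v\|_{\mathbf W}\le\|\boldsymbol\phi+\boldsymbol\psi\|_{\mathbf W}\le\|\bar{\mathbf e}\|_{\mathbf W}+\|\bar{\mathbf g}\|_{\mathbf W}+2\omega\zeta. \tag{4.10}$$

*Part 3 (the jumps).* A direct calculation gives $G_k-\Phi_{2k}^2=W_k\Gamma_kW_k$, where $\Gamma_k=\frac14(I+2V_{2k})(I+V_{2k})^{-2}$. This matrix commutes with $W_k$ and satisfies $0\le\Gamma_k\le\frac14I$. By (4.2),

$$\xi_k=G_k\bar e_k+W_k\Gamma_kv_k+\rho_k,\qquad \rho_k=\Phi_{2k}(\Phi_{2k}-\Phi_{2k-1})\bar z_{k-1}.$$

Since $I-\Phi_{2k}\le W_k\le I$, inequality (3.1) gives $\|\boldsymbol\rho\|\le\omega\zeta$. We now use (4.7), (4.10) and the inequality $(p+q)^2\le16p^2+\frac{16}{15}q^2$:

$$\|\boldsymbol\xi-\boldsymbol\rho\|^2\le\|\bar{\mathbf e}\|^2-\|\bar{\mathbf e}\|_{\mathbf W}^2+\tfrac1{16}\|\mathbf v\|_{\mathbf W}^2\le\bar\delta^2\|\bar{\mathbf g}\|^2+\tfrac1{15}\big(\|\bar{\mathbf g}\|_{\mathbf W}+2\omega\zeta\big)^2 .$$

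As $1/15\le\bar\delta^2/2$, the triangle inequality and (4.8) give

$$\|\boldsymbol\xi\|\le\sqrt2\,\bar\delta\|\mathbf g\|+\big(1+2/\sqrt{15}\big)\omega\zeta .$$

Now (4.6) follows from (4.8), (4.9) and $\frac32(1+2/\sqrt{15})<2.3$. □

It remains to insert the scalar factors of (3.5). Let $\mathbf Y$ be block lower triangular and let $\theta=(\theta_l)$ be a real sequence. Denote by $\mathbf Y^\theta$ the block lower triangular matrix with blocks $\theta_{i+1}\cdots\theta_l\,Y_{li}$ for $i\le l$, where an empty product is $1$.

**LEMMA 4.3.** *For block lower triangular matrices, $(\mathbf Y\mathbf Z)^\theta=\mathbf Y^\theta\mathbf Z^\theta$. If all $|\theta_l|\le1$, then $\|\mathbf Y^\theta\|\le\|\mathbf Y\|$.*

*Proof.* The first claim follows by multiplying out the blocks. The matrix $\mathbf Y^\theta$ is affine in each $\theta_l$ separately, so its norm attains its maximum over the cube at a point where all $\theta_l=\pm1$. There $\mathbf Y^\theta$ is the conjugate of $\mathbf Y$ by the orthogonal matrix $\operatorname{blockdiag}(\theta_1\cdots\theta_lI)$. □

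**The preconditioner.** Let $\tilde{\mathbf E}=\mathbf E_0+\mathbf X/a$. Let $\mathbf Q\mathbf f$ be the output of the blended cycle on the finest grid, with $V_l=X_l/a$ and $g_l=\Phi_lf_l$. Then $\mathbf Q$ is block lower triangular. Performing $n$ Richardson iterations gives

$$\mathbf Q_n=\mathbf Q(\mathbf I+\mathbf R+\dots+\mathbf R^{n-1}),\qquad \mathbf R=\mathbf I-\tilde{\mathbf E}\mathbf Q .$$

Put $\theta_l=c/a_l^2$ and $\mathbf D=\operatorname{blockdiag}(a_lI)$. To apply $\mathbf Q_n^\theta$, run the same iterations, multiplying every fine or coarse propagation from $t_i$ to $t_l$ by $\theta_{i+1}\cdots\theta_l$.

Define $\mathbf y=\mathbf L_n^{-1}\mathbf f$ as follows. Its first $\hat l-1$ blocks are those of $\mathbf Q_n^\theta\mathbf D^{-1}\mathbf f$, and $y_{\hat l}$ solves the last row of $\mathbf L\mathbf y=\mathbf f$. The proof below shows that this map is invertible. We solve (2.3) by MINRES with the preconditioner

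$$\tilde{\mathbf P}=\operatorname{blockdiag}\Big(\mathbf S_n,\frac\tau r\mathbf I\Big),\qquad \mathbf S_n^{-1}=\frac\tau r\,\mathbf L_n^{-1}\mathbf L_n^{-T}. \tag{4.11}$$

In a nodal basis the propagators have the form $(M_h+\varsigma A(t))^{-1}M_h$. The second block of $\tilde{\mathbf P}$ becomes $(\tau/r)I\otimes M_h$, and $I\otimes M_h^{-1}$ stands between the two factors of $\mathbf S_n^{-1}$.

**THEOREM 4.4.** *Let $r>0$, $s\ge0$ and $n\ge1$. Let $\beta$ be given by (2.4) and $\kappa$ by Lemma 3.1. Assume one of the following:*

*(i) $\Lambda=0$, $\hat j=1$ and $\delta=3-2\sqrt2$;*

*(ii) $\Lambda=0$ and $\delta=1/3$;*

*(iii) all $m_j=2$, condition (4.5) holds, and $\delta=1/2$.*

*Then $\tilde{\mathbf P}$ is symmetric positive definite,*

$$\frac{(1-\delta^n)^2}{3\kappa}\,\mathbf S_n\le\mathbf S\le(1+\delta^n)^2\,\mathbf S_n, \tag{4.12}$$

*and*

$$\operatorname{cond}(\tilde{\mathbf P}^{-1}\mathbf H)\le\frac{15\kappa}\beta\left(\frac{1+\delta^n}{1-\delta^n}\right)^2. \tag{4.13}$$

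*One application of $\tilde{\mathbf P}^{-1}$ needs at most $14n\hat l$ solves with matrices $M_h+\varsigma A(t)$, $\varsigma>0$, arranged in at most $2n(\hat k+3\sum_jm_j)$ parallel rounds. It also needs $2\hat l$ mass matrix solves, which can be done in parallel, and $O(n\hat l)$ spatial matrix-vector products and vector updates.*

*Proof. Part 1 (the residual).* By (4.1), $\mathbf R\mathbf f=-\mathbf e$. Since $\|\mathbf g\|\le\|\mathbf f\|$, Theorems 4.1 and 4.2 give $\|\mathbf R\|\le\delta$. Also $\tilde{\mathbf E}\mathbf Q_n=\mathbf I-\mathbf R^n$.

By (3.5), the first $\hat l-1$ block rows of $\mathbf L$ are those of $\mathbf D\tilde{\mathbf E}^\theta$, and they do not involve $y_{\hat l}$. By Lemma 4.3, the first $\hat l-1$ block rows of $\mathbf I-\mathbf L\mathbf L_n^{-1}$ are therefore those of

$$\mathbf I-\mathbf D\tilde{\mathbf E}^\theta\mathbf Q_n^\theta\mathbf D^{-1}=\mathbf D(\mathbf R^n)^\theta\mathbf D^{-1}=(\mathbf R^n)^{\theta'},\qquad \theta'_l=\frac c{a_la_{l-1}}\quad(l\ge2).$$

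The last block row vanishes by construction. By (3.3), $|\theta_l'|\le|c|/a^2\le1$. Lemma 4.3 now gives

$$\|\mathbf I-\mathbf L\mathbf L_n^{-1}\|\le\delta^n<1 .$$

*Part 2 (the spectral bounds).* It follows that $\mathbf L_n^{-1}$ is invertible and that

$$(1-\delta^n)\|\mathbf L_n\mathbf y\|\le\|\mathbf L\mathbf y\|\le(1+\delta^n)\|\mathbf L_n\mathbf y\| .$$

In all three cases $\Lambda\hat l^{-\alpha}\le1$, so $X_{l+1}\le2X_l$. Theorem 3.2 then yields (4.12).

The two constants in (4.12) enclose $1$, so the same inequalities hold between $\tilde{\mathbf P}$ and $\mathbf P$. They therefore enclose the squared singular values of $\mathbf Y=\mathbf P^{1/2}\tilde{\mathbf P}^{-1/2}$. Since

$$\tilde{\mathbf P}^{-1/2}\mathbf H\tilde{\mathbf P}^{-1/2}=\mathbf Y^T\big(\mathbf P^{-1/2}\mathbf H\mathbf P^{-1/2}\big)\mathbf Y,$$

Theorem 2.2 gives (4.13), with $9\varphi<15$ in place of $15$.

*Part 3 (the cost).* On a grid with $\ell$ steps, Steps 1, 3 and 4 need at most $3\ell$ solves in $3m-2$ rounds. The numbers of steps on all grids but the coarsest add up to at most $2(\hat l-\hat k)$. The coarsest grid needs at most $\hat k$ consecutive solves. Forming $\mathbf g$ needs one round of $\hat l$ solves, and the last row of $\mathbf L$ needs one solve. The residual $-\mathbf e$ for the next iteration is available from Step 4 and (4.2).

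Thus $\mathbf L_n^{-1}$ costs at most $7n\hat l$ solves in $n(\hat k+3\sum_jm_j)$ rounds. Its transpose is applied by transposing these operations and reversing their order. □

*Remark 3.* Take $n=1$ and all $m_j=2$. Condition (4.5) allows a fixed $\hat k$ that depends only on $\alpha$ and $\Lambda$, and $\hat k=1$ is allowed when $\Lambda=0$. The cost is then $O(\hat l)$ solves in $O(\log\hat l)$ rounds. If $\mathcal B=I$ and $U_h=Y_h$, one may instead apply CG to the reduced system for $\mathbf y$. By (4.12), its preconditioned condition number for $n=1$ is at most $6$ in case (i) and at most $12$ in case (ii).

*Remark 4.* The same preconditioner can be used in the presence of convection. Replace $A(t_l)$ in the state equation by $A(t_l)+C_l$, where $C_l+C_l^T\ge0$ and $\|C_lv\|\le b\|v\|_{A(t_l)}$. No regularity of $C_l$ in time is needed. The new evolution matrix $\mathbf E'$ also satisfies (3.2), so

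$$\|(\mathbf E'-\mathbf E)\mathbf y\|^2\le b^2\tau\|\mathbf y\|_{\mathbf X}^2\le b^2T\min\{\|\mathbf E\mathbf y\|^2,\|\mathbf E'\mathbf y\|^2\}.$$

The old and new Schur complements are thus equivalent with constants $(1+b\sqrt T)^{\pm2}$. Theorem 2.2 and Lemma 2.1(a) do not use symmetry of the spatial operator. Hence (4.13) holds with the additional factor $(1+b\sqrt T)^4$, and with $\beta$ defined from $\mathbf E'$.

## 5. Conclusion

Two changes to the block parareal method of [15] remove the parameter dependence in (1.2). A bidiagonal factor of the Schur complement for the state accounts for the regularization and the terminal weight. Blending the parareal trajectories makes one cycle contract the residual on the whole fine grid. For fully distributed control and time independent self-adjoint operators, the condition number is then bounded independently of $h$, $\tau$, the coarse grids, $T$, $r$ and $s$. Under (2.1) and (4.5), with coarsening by two, the bound depends in addition only on $\alpha$ and $\Lambda$. We report no numerical experiments. Uniform bounds for localized controls, other time stepping schemes and inexact spatial solves are not established here.
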